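\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{e}}
\newcommand{\mom}{\mathsf{m}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dv}{div}

\title{On the Convergence of Rectified Flow without Straightness}
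\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified Flow (RF) generates samples by applying Euler's method to a learned drift. First-order Wasserstein guarantees for this sampler have relied on regularity of the flow in time. They either assume a bound on its acceleration, such as the piecewise straightness parameter $\gamma_{2,T}$, or derive one from Gaussian noise in the interpolation. We show that neither is needed. For every coupling in $\bbR^d$, if the learned drift is Lipschitz in space and $L^2$-accurate at the grid times, then $T$ Euler steps contribute $O(R_T^2\,d\log T/T^2)$ to the squared 2-Wasserstein error. Here $R_T$ is a tail radius of the regression residual. It involves no derivatives and is bounded by moments of the two marginals.

We also prove that this rate is optimal, including the logarithm, when $d^2\le T\le e^d$, and we determine the worst-case error up to a logarithmic factor in all other regimes. For the independent coupling with a Gaussian source, the same hypotheses give the optimal rate $O(d/T^2)$ for every target with total variance $O(d)$, on a uniform grid and without early stopping.
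\end{abstract}

\section{Introduction}

Flow-based generative models transport noise to data along an ordinary differential equation (ODE) whose drift is fitted by regression \citep{lipman2023,albergo2023}. Each solver step costs a network evaluation, so the discretization error determines the cost of sampling. Rectified Flow (RF) \citep{liu2023} builds its drift from line segments joining paired noise and data points. The pairing may be independent, or it may come from an earlier model (``reflow'') or from minibatch optimal transport \citep{pooladian2023}. A theory of RF should therefore cover dependent couplings.

\citet{bansal2024} gave such a guarantee. If the learned drift is $\widehat L$-Lipschitz and has $L^2$ error $\eps$ at the grid times, their Theorem 2 bounds the error after $T$ Euler steps by
\begin{equation}\label{eq:source}
W_2^2(\widehat\rho_1,\rho_1)\le\frac{27e^{4\widehat L}}{\max\{\widehat L^2,1\}}\Big(\frac{\gamma_{2,T}}{T^2}+\eps^2\Big),
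\end{equation}
where $\gamma_{2,T}$ measures the mean squared acceleration of the exact flow. A variant of the argument appears in \citet{roy2026}, and \citet{liu2026} express the leading weak Euler error through a conditional covariance. The difficulty with \eqref{eq:source} is that its hypotheses do not control $\gamma_{2,T}$. For a general coupling, the exact drift need not even be differentiable.

More is known when the interpolation contains independent Gaussian noise \citep{benton2023,beyler2025}. \citet{stephanovitch2026} obtains $W_2=O(\sqrt d\log^2T/T)$ for weakly log-concave targets on a geometric grid. \citet{vardanyan2026} obtain $O(\sqrt d/T)$ for an exponential integrator on a tailored grid, under a uniform bound on posterior covariances. For unrestricted targets, \citet{gao2026} show that the worst-case root mean square acceleration, in the noise-level parametrization, has order $d^{5/4}$. These analyses draw their time regularity from the Gaussian noise, which a general dependent coupling does not provide.

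Our main result is that, for RF, the Lipschitz hypothesis already supplies all the time regularity that Euler's method needs. In Theorem~\ref{thm:main}, we replace $\gamma_{2,T}$ in \eqref{eq:source} by
\[
LR_T^2\min\{T,\;Ld\log T\},\qquad L=\max\{\widehat L,1\},
\]
where $R_T$ measures the size of the regression residual. The coupling is arbitrary, and we assume no density, no smoothing and no differentiability. To our knowledge, this is the first bound of this generality that is first order up to a logarithm.

We complement it in two ways. Theorem~\ref{thm:indep} gives $W_2^2=O(d/T^2)$ for the independent Gaussian coupling, with no further regularity condition on the target. Theorem~\ref{thm:lower} shows that both the factor $d$ and the logarithm in the main bound are necessary.

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm. For a random vector $F$, we set $\norm F_p=(\bbE|F|^p)^{1/p}$ and $\norm F=\norm F_2$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The vector $G$ is standard Gaussian and independent of everything else, and $\phi_\ell$ is the density of $\ell G$.

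\section{Preliminaries}

\paragraph{Rectified flow.} Let $(X_0,X_1)$ be any coupling of two laws $\rho_0,\rho_1$ on $\bbR^d$ with finite second moments. Put
\[
U=X_1-X_0,\qquad X_t=X_0+tU,\qquad \rho_t=\Law(X_t),\qquad v_t(x)=\bbE[U\mid X_t=x].
\]
The pair $(\rho_t,v_t)$ solves the continuity equation, and $\norm{v_t(X_t)}\le\norm U$. The superposition principle \citep[Theorem 8.2.1]{ags2008} applies to every weakly continuous solution with square-integrable velocity. It gives a process $Z$ with
\begin{equation}\label{eq:super}
Z_t\sim\rho_t,\qquad Z_t=Z_0+\int_0^tv_s(Z_s)\,ds\qquad(0\le t\le1).
\end{equation}
We never need this process to be unique.

\paragraph{The sampler.} Fix $T\ge2$, and let $h=1/T$ and $t_i=ih$. We condition on the training data, so the learned drift $\widehat v$ is deterministic. The sampler is
\[
\widehat Y_{t_{i+1}}=\widehat Y_{t_i}+h\,\widehat v_{t_i}(\widehat Y_{t_i}),\qquad \widehat Y_0\sim\rho_0,\qquad\widehat\rho_1=\Law(\widehat Y_1).
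\]

\section{Residual radius of a coupling}

For a twice differentiable flow, the parameter in \eqref{eq:source} is
\[
\gamma_{2,T}=\max_{0\le i<T}\frac1h\int_{t_i}^{t_{i+1}}\bbE|\ddot Z_t|^2\,dt .
\]
We work instead with the residual of the regression that defines $v$.

\begin{definition}
For $0\le i\le T$, let $\xi_i=U-v_{t_i}(X_{t_i})$. The \emph{residual radius} of the coupling is
\[
R_T=\inf\Big\{r>0:\ \max_{0\le i\le T}\bbE\big[|\xi_i|^2\ind\{|\xi_i|>r\}\big]\le r^2/T^2\Big\}.
\]
\end{definition}

The mean square of $\xi_i$ is the smallest possible training loss at time $t_i$. \citet{liu2023} use the time integral of this loss to measure how much the segments cross. In particular, $R_T=0$ exactly when the position determines the velocity at every grid time. Since $\bbE[|\xi_i|^2\ind\{|\xi_i|>r\}]\le r^{2-p}\bbE|\xi_i|^p$, we have
\begin{equation}\label{eq:RT}
R_T\le T^{2/p}\max_i\norm{\xi_i}_p\le2T^{2/p}\norm{X_1-X_0}_p\qquad(2\le p\le\infty).
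\end{equation}
Thus $R_T$ is always finite, and the factor $T^{2/p}$ is at most $e$ when $p\ge2\log T$. No such bound holds for $\gamma_{2,T}$.

\begin{example}[Quantized data]\label{ex:quant}
Let $d=1$, let $X_0\sim N(0,1)$, and let $X_1=a\lfloor G/a\rfloor$ with $0<a\le1$. By \eqref{eq:RT}, $R_T\le C\sqrt{\log T}$. Consider the 1-Lipschitz drift $\widehat v_t(x)=(2t-1)x/(t^2+(1-t)^2)$ of the unquantized problem. For fixed $t$, as $a\to0$,
\[
\norm{(v_t-\widehat v_t)(X_t)}\to0\qquad\text{and}\qquad\norm{v_t(X_t)}\le1+o(1).
\]
For $t<1$ this follows from Bayes' formula and uniform integrability, while $v_1(x)=x=\widehat v_1(x)$.

Now fix $a$ and let $s\uparrow1$. Rounding $X_s/s$ recovers $X_1$ with an $L^2$ error smaller than any power of $1-s$. Hence $\norm{v_s(X_s)}\to\norm U=\sqrt2+O(a)$. Cauchy--Schwarz then gives
\[
\liminf_{a\to0}\int_t^1\bbE|\ddot Z_s|^2ds\ge\frac{(\sqrt2-1)^2}{1-t}\qquad\text{for every }t<1.
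\]
So $\gamma_{2,T}\to\infty$ as the quantization gets finer, although the estimation error vanishes and the Lipschitz constant stays equal to one.
\end{example}

\section{Wasserstein Convergence}

Our only hypothesis is Assumption 1 of \citet{bansal2024}, with the Lipschitz constant rounded up to one.

\begin{assumption}\label{ass}
There are $\eps\ge0$ and $L\ge1$ such that, for $0\le i\le T$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{v_{t_i}(X_{t_i})-\widehat v_{t_i}(X_{t_i})}\le\eps$;
\item $\widehat v_{t_i}$ is $L$-Lipschitz on $\bbR^d$.
\end{enumerate}
\end{assumption}

\subsection{Convergence for an arbitrary coupling}

\begin{theorem}\label{thm:main}
For every coupling with finite second moments, Assumption~\ref{ass} implies
\begin{equation}\label{eq:main}
W_2^2(\widehat\rho_1,\rho_1)\le\frac{Ce^{2L}}{L^2}\left(\frac{LR_T^2\min\{T,\;Ld\log T\}}{T^2}+\eps^2\right).
\end{equation}
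If the flow is twice differentiable, then \eqref{eq:main} also holds with $\gamma_{2,T}$ as the numerator over $T^2$ and with $C=2$.
\end{theorem}

The substance of the theorem is the entry $Ld\log T$. The entry $T$ comes from an elementary martingale estimate, which we use as a tool. It has only order $1/2$ in $W_2$. The last sentence is the textbook analysis of Euler's method, and we record it so that the theorem contains \eqref{eq:source}.

Combining the theorem with \eqref{eq:RT} removes all dependence on the coupling. For example, take $p=2+2\log T$ and use $\norm G_p\le C\sqrt{d+p}$.

\begin{corollary}
Let $\rho_0=N(0,I_d)$, and let $\rho_1$ be supported in the ball of radius $D$ about the origin. Under Assumption~\ref{ass}, every coupling of $\rho_0$ and $\rho_1$ satisfies
\[
W_2^2(\widehat\rho_1,\rho_1)\le Ce^{2L}\left(\frac{(D^2+d+\log T)\,d\log T}{T^2}+\frac{\eps^2}{L^2}\right).
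\]
\end{corollary}

This applies to minibatch couplings and to any number of reflow iterations, whether or not they have straightened the flow.

\begin{remark}
The RF structure is essential. The ODE with drift $v_t(x)=\cos(2\pi Tt)$ returns every point to its start, while $T$ Euler steps move it by one. This drift is bounded and is constant in space.
\end{remark}

\paragraph{Proof sketch.} A spatial Fourier mode $k$ carried by particles of velocity $u$ oscillates in time at frequency $\ip ku$. This relation also underlies the velocity averaging lemmas of \citet{golse1988}. In a frame moving with the drift, velocities have size $R_T$. An oscillation of period $H$ must therefore live at spatial scale about $R_TH$, where a Lipschitz field has small amplitude.

To make this rigorous without densities, we observe $X_t$ through auxiliary Gaussian noise, which is used only in the proof. A change of time then becomes a likelihood ratio that is holomorphic in time. Complex likelihood ratios are also used by \citet{gao2026} in the Gaussian channel. We recover the resulting function from its grid values by the sinc--Gauss formula \citep{qian2003,schmeisser2007}. An iteration over scales in the manner of \citet{campanato1964} then bounds the \emph{second} differences of $i\mapsto\widehat v_{t_i}(X_{t_i})$. Second differences control the trapezoidal rule, and Euler's rule differs from it by a telescoping sum. The complete proof is in Appendices~\ref{app:elem} and~\ref{app:main}.

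\subsection{Convergence for the independent coupling}

For the first rectification, $R_T$ is typically of order $\sqrt d$, so Theorem~\ref{thm:main} gives roughly $d^2/T^2$. Independence allows us to save a factor $d$ and the logarithm.

\begin{theorem}\label{thm:indep}
Let $X_0\sim N(0,I_d)$ be independent of $X_1$, and let $\bbE|X_1|^2<\infty$. Under Assumption~\ref{ass},
\[
W_2^2(\widehat\rho_1,\rho_1)\le\frac{Ce^{2L}}{L^2}\left(\frac{L^4\big(d+\bbE|X_1-\bbE X_1|^2\big)}{T^2}+\eps^2\right).
\]
\end{theorem}

For isotropic Gaussian mixtures with fixed component variance and mean separation, \citet{bansal2024} show that the exact drift has a dimension-free Lipschitz constant, and they deduce the rate $d^2/T^2$. Theorem~\ref{thm:indep} lowers this to $d/T^2$. Unlike the results of \citet{stephanovitch2026} and \citet{vardanyan2026}, it puts no pointwise condition on the true drift or the target. Those results allow two-sided Lipschitz constants that blow up at the terminal time, so neither set of hypotheses contains the other.

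The proof, in Appendix~\ref{app:indep}, establishes an analogue of the score perturbation lemma of \citet{chen2023} in which only the \emph{learned} field is Lipschitz.

\begin{remark}
The standard Gaussian example shows that $d/T^2$ cannot be improved. If $\rho_1=N(0,I_d)$ and $\widehat v=v$, then $L=1$ and $\widehat Y_1=\widehat Y_0\prod_i\cos\varphi_i$. Here $\varphi_i$ is the angle between $(1-t_i,t_i)$ and $(1-t_{i+1},t_{i+1})$. These angles sum to $\pi/2$, so the product is at most $e^{-\pi^2/(8T)}$ and $W_2^2\ge cd/T^2$.
\end{remark}

\section{(When) is the bound sharp?}

The factor $e^{2L}/L^2$ in front of $\eps^2$ is optimal under Assumption~\ref{ass}. Indeed, take $d=1$, $X_0=X_1=0$ and $\widehat v_t(x)=\eps+Lx$. Then $W_2=\eps((1+L/T)^T-1)/L$.

The factor $d\log T$ enters our proof through the auxiliary noise, so one might expect it to be removable. It is not, even when the drift is exact and Lipschitz at all times.

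\begin{theorem}\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. For every $d\ge1$ and $T\ge T_0$, there is a coupling in $\bbR^d$ with $0<R:=2\norm{X_1-X_0}_\infty<\infty$ whose drift $v_t$ is 1-Lipschitz for all $t\in[0,1]$, and for which the sampler with $\widehat v=v$ satisfies
\[
W_2^2(\widehat\rho_1,\rho_1)\ge\frac{cR^2}{T^2}\min\big\{T,\ d\log(2+T/d),\ d^2\big\}.
\]
If the minimum is replaced by $\min\{T,d\}$, one can also require $\rho_0=N(0,I_d)$.
\end{theorem}

Since $R_T\le R$, Theorem~\ref{thm:main} with $L=1$ is sharp up to an absolute constant for $T_0\le T\le d$ and for $\max\{T_0,d^2\}\le T\le e^d$. For all other $T\ge T_0$, it is sharp up to a factor $C\log T$.

\paragraph{Proof sketch.} We superpose streams of particles whose net drift is close to $\cos(2\pi Tt)\,w(x)$. The exact flow merely vibrates, but the sampler sees the static field $w$ and follows it for unit time. Bounded particle speeds force the mass current to have only high spatial frequencies. On a well-chosen $m$-dimensional lattice, such a current can still have a Lipschitz velocity of size $mR/T$. The streams that carry it have total mass at most $C^m/T$. Using $d/m$ blocks with $m$ of order $\log(T/d)$ gives the bound. Details are in Appendix~\ref{app:lower}.

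\section{Conclusion}

A learned RF drift that is accurate and Lipschitz in space can be integrated at first order, up to a logarithm, whatever the coupling. The acceleration of the exact flow can be replaced by the size of the regression residual. The price is a factor $d\log T$, which is unavoidable in general.

\paragraph{Open problem.} Our upper and lower bounds differ by an unbounded factor, at most logarithmic, when $d\ll T\le d^{1+o(1)}$ and when $\log T\gg d$. We expect Theorem~\ref{thm:lower} to give the true order for bounded displacements, but we have not proved this. It would also be useful to extend Theorem~\ref{thm:main} to Lipschitz constants that grow as $t\to1$.

\appendix

\section{Elementary estimates}\label{app:elem}

Write
\[
b_i=\widehat v_{t_i},\qquad B_i=b_i(X_{t_i}),\qquad\err_i=v_{t_i}(X_{t_i})-B_i.
\]
Then $U-B_i=\xi_i+\err_i$, with $\bbE[\xi_i\mid X_{t_i}]=0$ and $\norm{\err_i}\le\eps$. In this appendix and the next we fix any $R>R_T$, and at the end we let $R\downarrow R_T$. By the definition of $R_T$, for every event $E$,
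\begin{equation}\label{eq:tail}
\norm{\xi_i}\le\sqrt2R,\qquad\bbP(|\xi_i|>R)\le h^2,\qquad\norm{\ind_E\xi_i}\le R\sqrt{\bbP(E)}+Rh .
\end{equation}

\subsection{Propagation of errors}

The Euler map $\Psi_k(x)=x+hb_k(x)$ is $e^{Lh}$-Lipschitz. Put
\[
\Psi_{i,j}=\Psi_{j-1}\circ\dots\circ\Psi_i,\qquad\cE(i,j)=W_2\big((\Psi_{i,j})_\#\rho_{t_i},\rho_{t_j}\big).
\]
The quantity to be bounded is $\cE(0,T)$. For any random vectors $z_i,\dots,z_j$, induction gives
\begin{equation}\label{eq:prop}
\norm{z_j-\Psi_{i,j}(z_i)}\le\sum_{k=i}^{j-1}e^{L(t_j-t_{k+1})}\norm{z_{k+1}-\Psi_k(z_k)} .
\end{equation}
Comparison with integrals gives $h\sum_{k=0}^{T-1}e^{-Lt_{k+1}}\le1/L$, as well as
\begin{equation}\label{eq:sums}
h\sum_{k=0}^{T-1}e^{-Lt_{k+1}}\Big(Lt_k+\frac1{\sqrt{1-t_k}}\Big)\le\frac CL,\qquad
h\sum_{k=1}^{T-1}\frac{e^{-Lt_{k+1}}}{\sqrt{t_k}}\le\frac C{\sqrt L}.
\end{equation}

For a twice differentiable flow, Taylor's formula and Cauchy--Schwarz give $\norm{Z_{t_{k+1}}-\Psi_k(Z_{t_k})}\le h\eps+h^2\sqrt{\gamma_{2,T}}$. Hence \eqref{eq:prop} yields $\cE(0,T)\le L^{-1}e^L(\eps+h\sqrt{\gamma_{2,T}})$. This proves the last sentence of Theorem~\ref{thm:main}.

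\subsection{Two bounds of order one half}

The next proof uses the Markov chain of transition matching \citep{shaul2025}. A similar martingale argument gives order $1/2$ for the upwind scheme \citep{delarue2011}.

\begin{lemma}\label{lem:mart}
For $i<j$,
\[
\cE(i,j)\le h\eps\sum_{k=i}^{j-1}e^{L(t_j-t_{k+1})}+\sqrt2Rh\Big(\sum_{k=i}^{j-1}e^{2L(t_j-t_{k+1})}\Big)^{1/2}.
\]
In particular, $\cE(0,T)\le e^L\big(\eps/L+R\sqrt{h/L}\big)$.
\end{lemma}

\begin{proof}
Start from $z_i\sim\rho_{t_i}$. Given the past, draw $U_k$ from $\Law(U\mid X_{t_k}=z_k)$ and set $z_{k+1}=z_k+hU_k$. Then $z_k\sim\rho_{t_k}$ for all $k$. With $y_k=\Psi_{i,k}(z_i)$,
\[
z_{k+1}-y_{k+1}=\Psi_k(z_k)-\Psi_k(y_k)+h(v_{t_k}-b_k)(z_k)+h\big(U_k-v_{t_k}(z_k)\big).
\]
The last term has conditional mean zero given the past. Therefore
\[
\norm{z_{k+1}-y_{k+1}}^2\le\big(e^{Lh}\norm{z_k-y_k}+h\eps\big)^2+2R^2h^2 .
\]
The claim follows by induction, using $\sqrt{(x+y)^2+w^2}\le x+\sqrt{y^2+w^2}$ for $x,y\ge0$.
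\end{proof}

\begin{lemma}\label{lem:holder}
If $L|t_j-t_i|\le1$, then $\norm{B_j-B_i}\le C\big(\eps+R\sqrt{L|t_j-t_i|}\big)$.
\end{lemma}

\begin{proof}
Let $\theta=t_j-t_i$ and $W=B_j-B_i=\xi_i-\xi_j+\err_i-\err_j$. The vector $b_j(X_{t_i}+\theta B_i)-B_i$ is a function of $X_{t_i}$, so it is orthogonal to $\xi_i$. It differs from $W$ by at most $L|\theta|\,|U-B_i|$. Hence $|\bbE\ip W{\xi_i}|\le CL|\theta|R(R+\eps)$. By symmetry, the same bound holds with $\xi_j$. Thus $\norm W^2\le2\eps\norm W+CL|\theta|(R+\eps)^2$, which gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Set $n=\lceil2\log T\rceil+8$, so that $e^{-n/2}\le h$ and $n\le C\log T$. Define
\[
\Omega_K(i)=\norm{B_{i+K}-2B_i+B_{i-K}} .
\]

\subsection{A sampling inequality}

\begin{lemma}\label{lem:sampling}
Let $F$ be holomorphic on $\{|z|<2n\}$, with values in a complex Hilbert space. Suppose that
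\[
\norm{F(j)}\le a(1+|j|)^2e^{j^2/(16n)}\ \ (j\in\mathbb Z,\ |j|\le n),\qquad
\norm{F(z)}\le a'(1+|z|)e^{|z|^2/(16n)}\ \ (|z|<2n).
\]
Then $\norm{F(z)}\le C(a+a'e^{-n/2})$ for $|z|\le2$.
\end{lemma}

\begin{proof}
Let $S(w)=\big(\frac{\sin(w/4)}{w/4}\big)^4e^{-w^2/n}$. For $|z|\le2$ and $w=x+\mathrm iy$ with $|w|\le2n$,
\[
|S(w-z)|\le C(1+|w|)^{-4}\exp\big(|y|+(y^2-x^2)/n\big).
\]
Let $\Gamma$ be the boundary of the square with corners $(n+\frac12)(\pm1\pm\mathrm i)$. It lies in $\{|w|<2n\}$. For non-integer $z$ with $|z|\le2$, the residue theorem gives
\[
F(z)=\sum_{|j|\le n}F(j)S(j-z)\frac{\sin\pi(z-j)}{\pi(z-j)}+\frac{\sin\pi z}{2\pi\mathrm i}\oint_\Gamma\frac{F(w)S(w-z)}{(w-z)\sin\pi w}\,dw .
\]
The sum has norm at most $Ca\sum_j(1+|j|)^{-2}\le Ca$. On $\Gamma$ we have $|\sin\pi w|\ge ce^{\pi|y|}$ and $|y|\le\frac{17}{16}n$. Since $\pi-1-(17/16)^2>1$, the integrand has norm at most
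\[
Ca'n^{-4}\exp\Big((1-\pi)|y|+\frac{17y^2-15x^2}{16n}\Big)\le Ca'n^{-4}\exp\Big(-|y|-\frac{15x^2}{16n}\Big)\le Ca'n^{-4}e^{-n/2}.
\]
This proves the bound for non-integer $z$, and continuity gives the rest.
\end{proof}

\subsection{Comparison of two time scales}

\begin{lemma}\label{lem:key}
There are absolute constants $C_0,Q_0$ such that the following holds for every integer $Q\ge Q_0$. Let $K\ge1$ be an integer, put $H=Kh$, and suppose that $QLdnH\le1$ and $nK\le i\le T-nK$. Define
\begin{gather*}
\ell=Q\sqrt n\,RH,\qquad\delta=\eps+L\ell\sqrt d,\qquad\Omega=\max_{|j|<n}\Omega_K(i+jK),\\
P(s)=B_i+\frac{s-t_i}H(B_{i+K}-B_i).
\end{gather*}
\begin{enumerate}[label=(\alph*)]
\item For $t\in[t_i,t_i+H]$, we have $\norm{\bbE[U\mid X_t+\ell G]-P(t)}\le C_0(\Omega+\delta)$.
\item If $K=Qk$ for an integer $k$, then $\Omega_k(i)\le C_0(Q^{-2}\Omega+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
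No constant in this proof depends on $Q$. Note that $LH\le\frac12$ and $Rh\le LRH\le\delta$. Fix $t\in[t_i,t_i+H]$ and put $Y=X_t+\ell G$.

\medskip\noindent\textbf{Step 1: a moving frame.}
By the contraction principle, the equation
\[
f(y)=b_i\big(y+(t_i-t)f(y)\big)
\]
defines a $2L$-Lipschitz map $f$. Since $X_{t_i}=X_t+(t_i-t)U$, we have $|f(X_t)-B_i|\le\frac12|f(X_t)-U|$. Put $\eta=U-f(Y)$ and $\eta_0=U-f(X_t)$. Then
\begin{equation}\label{eq:eta}
|\eta_0|\le2|U-B_i|,\qquad|\eta-\eta_0|\le2L\ell|G|,
\end{equation}
and
\begin{equation}\label{eq:frame}
Y+\theta f(Y)-X_{t+\theta}=\ell G-\theta\eta .
\end{equation}
For $|t_m-t|\le H$, let $\widetilde B_m=b_m(Y+(t_m-t)f(Y))$, which is a function of $Y$. By \eqref{eq:eta} and \eqref{eq:frame},
\begin{equation}\label{eq:Xi}
|\widetilde B_m-B_m|\le\Xi:=2L\ell|G|+2LH|U-B_i|,\qquad\norm\Xi\le C\delta .
\end{equation}
Define $\widetilde P$ like $P$, using $\widetilde B_i$ and $\widetilde B_{i+K}$. For all complex $z$,
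\begin{equation}\label{eq:PP}
|(\widetilde P-P)(t_i+zH)|\le2(1+|z|)\,\Xi .
\end{equation}

\medskip\noindent\textbf{Step 2: the likelihood ratio.}
For complex $z$ with $|z|\le2n$, put $\theta=t_i+zH-t$ and
\[
\Lambda_z=\exp\Big(\frac{\theta\ip G\eta}\ell-\frac{\theta^2|\eta|^2}{2\ell^2}\Big).
\]
Let $A=\{|U-B_i|\le2R\}$, and let $\vartheta=|\theta|/H\le1+|z|\le3n$. On $A$,
\[
\frac{|\theta||\eta_0|}\ell\le\frac{4\vartheta}{Q\sqrt n},\qquad L|\theta|\le\frac\vartheta{Qdn}\le\frac3{Qd}.
\]
By \eqref{eq:eta}, the exponent of $\Lambda_z$ differs from $\theta\ip G{\eta_0}/\ell$ by at most
\[
\frac{|\theta|^2|\eta_0|^2}{\ell^2}+\big(2L|\theta|+4L^2|\theta|^2\big)|G|^2\le\frac{16\vartheta^2}{Q^2n}+\frac{4\vartheta}{Qdn}|G|^2 .
\]
Let $\norm\cdot_{G,p}$ denote the $L^p$ norm over $G$, with $(X_0,X_1)$ fixed. The vector $\eta_0$ does not depend on $G$, and $\norm{e^{12|G|^2/(Qd)}}_8\le2$ for large $Q$. H\"older's inequality therefore gives, on $A$ and for large $Q$,
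\begin{equation}\label{eq:L4}
\norm{\Lambda_z}_{G,4}\le2\exp\Big(\frac{80\vartheta^2}{Q^2n}\Big)\le Ce^{|z|^2/(16n)} .
\end{equation}
If $z$ is real and $\vartheta\le1$, the exponent has $\norm\cdot_{G,4}$ norm at most $C\vartheta/Q$. Using $|e^x-1|\le|x|(1+e^x)$, we obtain, on $A$,
\begin{equation}\label{eq:L1}
\norm{\Lambda_z-1}_{G,2}\le C\vartheta/Q .
\end{equation}
For any function $F$ of $(X_0,X_1)$, \eqref{eq:L4} and $\norm G_4\le C\sqrt d$ imply
\begin{equation}\label{eq:mult}
\norm{\ind_AF\Lambda_z}\le C\norm Fe^{|z|^2/(16n)},\qquad\norm{\ind_A\Xi\Lambda_z}\le C\delta e^{|z|^2/(16n)} .
\end{equation}

Now define
\[
M(z)=\bbE\big[\ind_A\big(U-\widetilde P(t_i+zH)\big)\Lambda_z\bigm|Y\big].
\]
The integrand is entire in $z$ for every outcome. By \eqref{eq:PP} and \eqref{eq:mult}, it is bounded in $L^2$ on $\{|z|\le2n\}$. By the theorems of Fubini and Morera, $M$ is a holomorphic $L^2$-valued function on the open disc. Moreover, $U-P(t_i+zH)=(1-z)(U-B_i)+z(U-B_{i+K})$, so
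\begin{equation}\label{eq:crude}
\norm{M(z)}\le C(R+\delta)(1+|z|)e^{|z|^2/(16n)} .
\end{equation}

\medskip\noindent\textbf{Step 3: cancellation at grid times.}
By \eqref{eq:tail} and Chebyshev's inequality, $\bbP(A^c)\le h^2+\eps^2/R^2$. Hence, for every index $m$,
\begin{equation}\label{eq:bad}
\norm{\ind_E\xi_m}\le2Rh+\eps\le C\delta\qquad\text{whenever }\bbP(E)\le\bbP(A^c).
\end{equation}
Let $z\in[-n,n]$ be such that $t_i+zH$ is a grid time $t_m$. Put
\[
p=\bbP(A\mid X_{t_m}),\qquad\zeta=\bbE[\ind_A\xi_m\mid X_{t_m}]/p,
\]
with $\zeta=0$ where $p=0$. We bound $\norm{\ind_A\zeta}^2=\bbE[p|\zeta|^2]$ in two parts.

On $\{p\ge\frac12\}$, the identity $p\zeta=-\bbE[\ind_{A^c}\xi_m\mid X_{t_m}]$ gives $p|\zeta|^2\le2\bbE[\ind_{A^c}|\xi_m|^2\mid X_{t_m}]$. On $\{p<\frac12\}$, we use the Cauchy--Schwarz bound $p|\zeta|^2\le\bbE[\ind_A|\xi_m|^2\mid X_{t_m}]$, together with
\[
\bbP\big(A\cap\{p<\tfrac12\}\big)\le\bbE[1-p]=\bbP(A^c).
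\]
So \eqref{eq:bad} applies to both parts, and $\norm{\ind_A\zeta}\le C\delta$.

The vector $F=\ind_A(\xi_m-\zeta)$ satisfies $\bbE[F\mid X_{t_m}]=0$. By \eqref{eq:frame},
\[
\Lambda_z=\frac{\phi_\ell(Y+\theta f(Y)-X_{t_m})}{\phi_\ell(Y-X_t)} .
\]
For every bounded, compactly supported $\psi$, it follows that
\[
\bbE[\psi(Y)F\Lambda_z]=\int\psi(y)\,\bbE\big[F\,\phi_\ell(y+\theta f(y)-X_{t_m})\big]\,dy=0 .
\]
Thus $\bbE[F\Lambda_z\mid Y]=0$. With $D_m=B_m-P(t_m)$, we can write
\[
U-\widetilde P(t_m)=D_m+(P-\widetilde P)(t_m)+\err_m+\zeta+(\xi_m-\zeta).
\]
The last term contributes nothing to $M(z)$. By \eqref{eq:PP} and \eqref{eq:mult},
\begin{equation}\label{eq:grid}
\norm{M(z)-\bbE[\ind_AD_m\Lambda_z\mid Y]}\le C\delta(1+|z|)e^{z^2/(16n)} .
\end{equation}

The sequence $j\mapsto D_{i+jK}$ vanishes at $j=0$ and $j=1$, and its second differences have norm at most $\Omega$. Hence $\norm{D_{i+jK}}\le j^2\Omega$ for $|j|\le n$. By \eqref{eq:mult}, \eqref{eq:crude} and \eqref{eq:grid}, Lemma~\ref{lem:sampling} applies with $a=C(\Omega+\delta)$ and $a'=C(R+\delta)$. Since $Re^{-n/2}\le Rh\le\delta$, we conclude that
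\begin{equation}\label{eq:Msmall}
\norm{M(z)}\le C(\Omega+\delta)\qquad(|z|\le2).
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (a).}
Take $z=(t-t_i)/H$, so that $\Lambda_z=1$. Then
\[
\bbE[U\mid Y]-\widetilde P(t)=M(z)+\bbE\big[\ind_{A^c}(U-\widetilde P(t))\bigm|Y\big].
\]
The vector $U-P(t)$ is a convex combination of $\xi_i+\err_i$ and $\xi_{i+K}+\err_{i+K}$. So (a) follows from \eqref{eq:PP}, \eqref{eq:bad} and \eqref{eq:Msmall}.

\medskip\noindent\textbf{Step 5: proof of (b).}
Take $t=t_i$, $z\in\{0,\pm1/Q\}$ and $m=i+zK$. We have three estimates:
\begin{itemize}[nosep]
\item $\norm{\ind_AD_m(\Lambda_z-1)}\le CQ^{-2}\norm{D_m}$, by \eqref{eq:L1}.
\item $\norm{\ind_{A^c}D_m}\le C\delta$, by \eqref{eq:bad}, because $D_m=(U-P(t_m))-(U-B_m)$.
\item $\norm{\bbE[D_m\mid Y]-D_m}\le C\delta$, by \eqref{eq:Xi} and \eqref{eq:PP}, because $\widetilde B_m-\widetilde P(t_m)$ is a function of $Y$.
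\end{itemize}
Inserting them in \eqref{eq:grid} gives
\[
\norm{M(z)-D_m}\le CQ^{-2}\norm{D_m}+C\delta .
\]
For large $Q$, this and \eqref{eq:Msmall} imply $\norm{D_m}\le C(\Omega+\delta)$. Substituting back, $\norm{M(z)-D_m}\le C(Q^{-2}\Omega+\delta)$. Cauchy's estimate for $M''$ and \eqref{eq:Msmall} give
\[
\norm{M(1/Q)-2M(0)+M(-1/Q)}\le CQ^{-2}(\Omega+\delta).
\]
Since $P$ is affine, $\Omega_k(i)=\norm{D_{i+k}-2D_i+D_{i-k}}$, and (b) follows.
\end{proof}

\subsection{Iteration over scales}

Fix an integer $Q\ge\max\{Q_0,2C_0,9\}$. It is an absolute constant, so from now on $C$ may depend on it.

\begin{proposition}\label{prop:zyg}
Suppose that $T\ge QLdn$ and $4n\le i\le T-4n$. With $\Delta_i=\min\{t_i,1-t_i\}$,
\[
\max_{|j|<n}\Omega_1(i+j)\le C\beta_i,\qquad\text{where}\quad\beta_i=\eps+Rh\sqrt n\Big(L\sqrt d+\sqrt{L/\Delta_i}\Big).
\]
\end{proposition}

\begin{proof}
Put $H_*=\min\{(QLdn)^{-1},\Delta_i/(4n)\}\ge h$, and let $r_*$ be the largest integer with $Q^{r_*}h\le H_*$. For $0\le r\le r_*$, define
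\[
a_r=\max\{\Omega_{Q^r}(i'):|i'-i|\le2nQ^r\}.
\]
All the indices involved lie in $[0,T]$, since $4nQ^rh\le\Delta_i$.

Let $1\le r\le r_*$ and $|i'-i|\le2nQ^{r-1}$. The points $i'+jQ^r$ with $|j|\le n$ lie within $2nQ^r$ of $i$. So Lemma~\ref{lem:key}(b), applied at $i'$ with $K=Q^r$, gives
\[
a_{r-1}\le\frac{a_r}{2Q}+C\big(\eps+Q^rLRh\sqrt{dn}\big).
\]
Iterating and summing the geometric series, we get
\[
a_0\le Q^{-r_*}a_{r_*}+C\big(\eps+LRh\sqrt{dn}\big).
\]
Finally, Lemma~\ref{lem:holder} and $Q^{r_*}h>H_*/Q$ give
\[
Q^{-r_*}a_{r_*}\le C\eps+CRh\sqrt{L/(Q^{r_*}h)}\le C\eps+CRh\sqrt{L/H_*}\le C\beta_i .\qedhere
\]
\end{proof}

\subsection{From second differences to the Euler error}

Lemma~\ref{lem:mart} proves \eqref{eq:main} with the entry $T$ of the minimum. If $T<QLdn$, then $T\le CLd\log T$ and we are done. So assume $T\ge QLdn$. It remains to prove
\begin{equation}\label{eq:goal}
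\cE(0,T)\le Ce^L\big(\eps/L+Rh\sqrt{dn}\big).
\end{equation}

\paragraph{The two ends.} Let $i_0=4n$ and $i_1=T-4n$. Since $4nLh\le1$, the triangle inequality gives
\[
\cE(0,T)\le e^L\cE(0,i_0)+e\,\cE(i_0,i_1)+\cE(i_1,T).
\]
By Lemma~\ref{lem:mart}, both $\cE(0,i_0)$ and $\cE(i_1,T)$ are at most $C(\eps/L+Rh\sqrt n)$. Only $\cE(i_0,i_1)$ remains.

\paragraph{A comparison process.} Put $\ell=Q\sqrt nRh$ and $R'=R+\eps$, and note that $L\ell\sqrt d\le R$. Let $Y_t=X_t+\ell G$ and $V_t=\bbE[U\mid Y_t]$. Apply \eqref{eq:super} to the coupling $(X_0+\ell G,X_1+\ell G)$. This gives processes $\bar Z$ and $\bar V$ with
\[
\bar Z_t=\bar Z_0+\int_0^t\bar V_s\,ds,\qquad(\bar Z_t,\bar V_t)\overset{\rm law}=(Y_t,V_t)\quad\text{for each }t.
\]
For $t\in[t_i,t_{i+1}]$, the construction of $f$ and the bounds \eqref{eq:eta} need only $Lh\le\frac12$. Hence $\norm{U-V_t}\le\norm{U-f(Y_t)}\le CR'$ for all $t\in[0,1]$. It follows that
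\begin{equation}\label{eq:transfer}
\norm{b_m(Y_t+(t_m-t)V_t)-B_m}\le L\ell\sqrt d+CL|t_m-t|R' .
\end{equation}

Let $g_m=b_m(\bar Z_{t_m})$, and let $N_m$ be the supremum of $\norm{\bar V_t-g_m}$ over those $t\in[0,1]$ with $L|t-t_m|\le\frac14$. It is finite. For such $t$, \eqref{eq:transfer}, the bound $\norm{V_t-B_m}\le CR'$ and equality in law give
\[
\norm{\bar V_t-b_m(\bar Z_t+(t_m-t)\bar V_t)}\le CR' .
\]
Also, $\bar Z_t+(t_m-t)\bar V_t-\bar Z_{t_m}=\int_t^{t_m}(\bar V_t-\bar V_s)\,ds$, so
\begin{equation}\label{eq:chord}
\norm{b_m(\bar Z_t+(t_m-t)\bar V_t)-g_m}\le2L|t_m-t|N_m\le N_m/2 .
\end{equation}
Adding the last two bounds shows that $N_m\le CR'$. Hence $\norm{g_m-g_{m'}}\le CR'$ whenever $L|t_m-t_{m'}|\le\frac14$. Since $Lh\le\frac18$, we can chain these inequalities to obtain
\begin{equation}\label{eq:chain}
\norm{g_m-g_{i_0}}\le CR'(1+Lt_m)\qquad(m\ge i_0).
\end{equation}

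\paragraph{The trapezoidal rule.} Let $i_0\le i<i_1$ and $t=t_i+\lambda h$, with $\lambda\in[0,1]$. Lemma~\ref{lem:key}(a) with $K=1$ and Proposition~\ref{prop:zyg} give
\[
\norm{V_t-(1-\lambda)B_i-\lambda B_{i+1}}\le C\beta_i .
\]
Use \eqref{eq:transfer} to replace $B_i$ and $B_{i+1}$ by functions of $(Y_t,V_t)$. Then pass to $(\bar Z_t,\bar V_t)$ and apply the first inequality in \eqref{eq:chord}. Since $L\ell\sqrt d+LhR'\le C\beta_i$, this yields $\norm{\bar V_t-(1-\lambda)g_i-\lambda g_{i+1}}\le C\beta_i$. Integrating over $t$,
\[
\norm{\bar Z_{t_{i+1}}-\bar Z_{t_i}-\tfrac h2(g_i+g_{i+1})}\le Ch\beta_i .
\]

\paragraph{Euler's rule.} Set $z_i=\bar Z_{t_i}-\frac h2(g_i-g_{i_0})$. The last display says that $\norm{z_{i+1}-z_i-hg_i}\le Ch\beta_i$. By \eqref{eq:chain} and the Lipschitz property of $b_i$,
\[
\norm{z_{i+1}-\Psi_i(z_i)}\le Ch\big(\beta_i+LhR'(1+Lt_i)\big).
\]
Now \eqref{eq:prop}, \eqref{eq:sums} and $h\le1/L$ give
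\[
\norm{z_{i_1}-\Psi_{i_0,i_1}(z_{i_0})}\le Ce^L\big(\eps/L+Rh\sqrt{dn}\big).
\]
The law of $z_{i_0}$ is within $\ell\sqrt d$ of $\rho_{t_{i_0}}$ in $W_2$, and $\Psi_{i_0,i_1}$ enlarges this distance by a factor of at most $e^L$. The law of $z_{i_1}$ is within $\ell\sqrt d+CLhR'$ of $\rho_{t_{i_1}}$. Both contributions are bounded by the right side of \eqref{eq:goal}. This proves \eqref{eq:goal} and Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:indep}}\label{app:indep}

We use one standard fact. Let $\pi$ and $\pi'$ be smooth positive probability densities with finite second moments and finite Fisher information, and let $(x,x')$ be their optimal quadratic coupling. Then
\begin{equation}\label{eq:mono}
\bbE\ip{x-x'}{\nabla\log\pi(x)-\nabla\log\pi'(x')}\ge0 .
\end{equation}
This is the sum of the two tangent inequalities for the displacement convex entropy; see \citet{mccann1997} and \citet[Sections 10.1.1 and 10.4]{ags2008}.

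Replacing $X_1$ by $X_1-\mu$ and $\widehat v_t(x)$ by $\widehat v_t(x+t\mu)-\mu$ changes neither the hypotheses nor the error. So assume $\bbE X_1=0$, and put $\mom^2=d+\bbE|X_1|^2$. Then $\norm{X_t}\le\mom$ and $\norm{v_t(X_t)}\le\mom$. For $s<1$, define
\[
\nu_s(y):=\bbE[X_0\mid X_s=y]=y-sv_s(y)=-(1-s)\nabla\log\rho_s(y).
\]
Let $Z$ be as in \eqref{eq:super}. We claim that, if $\tau:=1-t_i\ge400Lh$ and $t\in[t_i,t_{i+1}]$, then
\begin{equation}\label{eq:claim}
\norm{v_t(Z_t)-v_{t_i}(Z_{t_i})}\le C\big(\eps+L^2\mom h/\sqrt\tau\big).
\end{equation}
There are fewer than $400L$ other indices, and for them the left side is at most $2\mom$. Given the claim, \eqref{eq:prop} with $z_k=Z_{t_k}$ and \eqref{eq:sums} yield $\cE(0,T)\le Ce^L(\eps/L+L\mom h)$, which is the theorem.

\paragraph{Step 1: a later reference time.} Put $\Delta=\tau/(100L)\ge4h$, and choose a grid time $u$ with $u-t_i\in[\frac34\Delta,\Delta]$. Then $1-u\ge0.99\tau$ and $u\ge3/(400L)$. For $s\in[t_i,t_{i+1}]$, we have $u-s\in[\Delta/2,\Delta]$. Define
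\[
\alpha_s=\frac su,\qquad\sigma_s^2=(1-s)^2-\alpha_s^2(1-u)^2=(1-\alpha_s)\big(1-s+\alpha_s(1-u)\big),\qquad\kappa_s=\frac{1-\alpha_s}{1-s}.
\]
Using $s\le\alpha_s$ and $\sigma_s^2\le2\Delta\tau/u$, we get
\begin{equation}\label{eq:par}
1-\alpha_s\le\sigma_s\le\tau,\qquad\frac{\sigma_s^2uL}{1-u}\le\frac14,\qquad0\le\kappa_s\le1,\qquad s\kappa_s\le\frac12 .
\end{equation}
Differentiation gives
\begin{equation}\label{eq:der}
|\partial_s\alpha_s|\le CL,\qquad|\partial_s\log\sigma_s^2|\le CL/\tau,\qquad|\partial_s\kappa_s|\le CL/\tau .
\end{equation}

Jointly with $X_1$, the vector $\alpha_sX_u+\sigma_sG$ has the law of $X_s$. Given that it equals $y$, the density of $X_u$ is
\[
\pi_{s,y}(x)\propto\rho_u(x)\exp\big(-|y-\alpha_sx|^2/(2\sigma_s^2)\big).
\]
Let $\bar x$ and $\bar v_s(y)$ be the means of $x$ and $v_u(x)$ under $\pi_{s,y}$. The tower property for $X_1$ gives
\[
y+(1-s)v_s(y)=\bar x+(1-u)\bar v_s(y).
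\]
Integration by parts gives $\int\nabla\log\rho_u\,d\pi_{s,y}=\alpha_s\nabla\log\rho_s(y)$, that is,
\[
u\bar v_s(y)-\bar x=(1-u)\alpha_s\nabla\log\rho_s(y).
\]
Eliminating $\bar x$, we obtain
\begin{equation}\label{eq:vbar}
v_s(y)=\bar v_s(y)-\kappa_s\nu_s(y).
\end{equation}

\paragraph{Step 2: stability of the posterior.} Unprimed symbols refer to time $t$ and the point $y=Z_t$. Primed symbols refer to time $t_i$ and the point $y'=Z_{t_i}$. We have $\norm{y-y'}\le\mom h$.

Given $(y,y')$, draw $(x,x')$ from the optimal coupling of $\pi_{t,y}$ and $\pi_{t_i,y'}$. Then $x$ and $x'$ both have law $\rho_u$, and $\norm{y'-\alpha'x'}=\sigma'\sqrt d$. The score of the first posterior is
\[
\nabla\log\pi_{t,y}(x)=\frac{uv_u(x)-x}{1-u}+\frac\alpha{\sigma^2}(y-\alpha x),
\]
and the second has the same form. Both scores are square integrable, so \eqref{eq:mono} applies for almost every $(y,y')$. The difference of their second terms is $-\alpha^2\sigma^{-2}(x-x')+\Theta$, where
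\[
\Theta=\frac\alpha{\sigma^2}\big(y-y'-(\alpha-\alpha')x'\big)+\Big(\frac\alpha{\sigma^2}-\frac{\alpha'}{\sigma'^2}\Big)(y'-\alpha'x').
\]
By \eqref{eq:der}, $\sigma_s$ varies by a bounded factor on $[t_i,t_{i+1}]$, and $|\alpha/\sigma^2-\alpha'/\sigma'^2|\le CLh/(\tau\sigma^2)$. Since $\sigma'\le\tau$, it follows that $\sigma^2\norm\Theta\le CL\mom h$.

Put $W=\norm{x-x'}$. Assumption~\ref{ass} at the grid time $u$ gives $\norm{v_u(x)-v_u(x')}\le LW+2\eps$. Average \eqref{eq:mono} over $(y,y')$ and multiply by $\sigma^2$. By \eqref{eq:par},
\[
\Big(\alpha^2+\frac{\sigma^2}{1-u}\Big)W^2\le\frac{W(LW+2\eps)}{4L}+CL\mom hW .
\]
The coefficient on the left is at least $\alpha^2+(1-\alpha)^2\ge\frac12$. Hence $LW\le C(\eps+L^2\mom h)$. By Jensen's inequality,
\begin{equation}\label{eq:vbardiff}
\norm{\bar v-\bar v'}\le LW+2\eps\le C(\eps+L^2\mom h).
\end{equation}

\paragraph{Step 3: conclusion.} The map $\widehat\nu(x)=x-t_ib_i(x)$ is $2L$-Lipschitz and lies within $\eps$ of $\nu_{t_i}$ in $L^2(\rho_{t_i})$. Gaussian integration by parts gives
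\[
\norm{\nu'}^2\le\eps\norm{\nu'}+\bbE\ip{X_0}{\widehat\nu(X_{t_i})}=\eps\norm{\nu'}+\tau\,\bbE\dv\widehat\nu(X_{t_i})\le\eps\norm{\nu'}+2Ld\tau .
\]
So $\norm{\nu'}\le\eps+\sqrt{2Ld\tau}$. Next, $\nu-\nu'=y-y'-t(v-v')-(t-t_i)v'$. Thus \eqref{eq:vbar} and \eqref{eq:par} give
\[
\norm{v-v'}\le\norm{\bar v-\bar v'}+2\mom h+\tfrac12\norm{v-v'}+|\kappa-\kappa'|\,\norm{\nu'} .
\]
Since $|\kappa-\kappa'|\le\min\{1,CLh/\tau\}$, this and \eqref{eq:vbardiff} prove \eqref{eq:claim}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $m,N\ge1$ be integers with $mN\le d$ and $T\ge NC_1^m$, where $C_1\ge2$ is a large absolute constant. We construct a coupling with a 1-Lipschitz drift such that
\begin{equation}\label{eq:lowgoal}
|X_1-X_0|\le20T/\sqrt m,\qquad W_2^2(\widehat\rho_1,\rho_1)\ge cNm .
\end{equation}

\paragraph{Step 1: a periodic pattern in $\bbR^m$.} Put $r=\sqrt m/10$. The ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}<\frac12$. For $m\ge2$, the theorem of \citet{siegel1945} states that the expected number of nonzero points of a Haar-random lattice of covolume one in a ball equals the volume of that ball. The dual lattice has the same distribution. So there is a lattice $\cL$ of covolume one such that neither $\cL$ nor its dual $\cL^*$ has a nonzero vector shorter than $r$. For $m=1$, take $\cL=\mathbb Z$.

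Let $s=r/2$ and $\sigma=1/640$. Define
\[
\Phi_0(x)=\frac{s^2}{32}\sum_{\lambda\in\cL}\Big(1-\frac{|x-\lambda|^2}{s^2}\Big)_+^2,\qquad\Phi=\Phi_0*\phi_\sigma,\qquad w=\nabla\Phi .
\]
The bumps have disjoint interiors, and the one at the origin has gradient $-\frac18x(1-|x|^2/s^2)_+$. Hence $\nabla\Phi_0$ and $w$ are odd, $\frac14$-Lipschitz and bounded by $\sqrt m$.

Fix a point $x_*$ with $|x_*|=s/2$, so that $|\nabla\Phi_0(x_*)|=3s/64$. Then
\[
\norm{w(x_*+\sigma G)}\ge\frac{3s}{64}-\frac{\sigma\sqrt m}2=\frac s{32}.
\]
Let
\[
q(x)=\frac12+\frac14\sum_{\lambda\in\cL}\big[\phi_\sigma(x-x_*-\lambda)+\phi_\sigma(x+x_*-\lambda)\big].
\]
This function is even, periodic and at least $\frac12$. Its average over a cell is one, and
\begin{equation}\label{eq:energy}
\int_{\bbR^m/\cL}q|w|^2\ge\tfrac12(s/32)^2\ge cm .
\end{equation}

The Fourier coefficients of $q$ and $w$ at $k\in\cL^*$ are bounded by $\sqrt m\,e^{-2\pi^2\sigma^2|k|^2}$. By a packing argument, $\cL^*$ has at most $(2j+3)^m$ points of norm at most $(j+1)r$. Therefore
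\[
\sum_{k\in\cL^*}(1+2\pi|k|)^2e^{-2\pi^2\sigma^2|k|^2}\le C\sum_{j\ge0}\Big((2j+3)e^{-\pi^2\sigma^2j^2/100}\Big)^m\le C^m .
\]
The norm $\sum_k(1+2\pi|k|)^2|\widehat f(k)|$ is submultiplicative. So it is at most $C^m$ for each of $q$, $w$ and $J:=qw$. In particular, $q$, $\nabla q$, $\dv J$ and $\nabla\dv J$ are bounded by $C^m$.

\paragraph{Step 2: travelling waves.} Let $\omega=2\pi T$. Since $J$ is odd,
\[
J(x)=\sum_{k\in\cL^*\setminus\{0\}}J_k\sin(2\pi\ip kx),\qquad J_k\in\bbR^m,\qquad J_{-k}=-J_k .
\]
Let $J_k^\perp$ be the component of $J_k$ orthogonal to $k$, and put
\[
u_k=\frac{Tk}{|k|^2},\qquad u_k'=u_k+\frac Tr\frac{J_k^\perp}{|J_k^\perp|},\qquad\alpha_k=\frac{\ip{J_k}k}T,\qquad\beta_k=\frac{r|J_k^\perp|}T,
\]
with $u_k'=u_k$ if $J_k^\perp=0$. Then $J_k=(\alpha_k-\beta_k)u_k+\beta_ku_k'$.

List all the triples $(\alpha_k-\beta_k,k,u_k)$ and $(\beta_k,k,u_k')$ as $(a_j,k_j,\mathsf u_j)$, $j\ge1$. They satisfy
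\[
\ip{k_j}{\mathsf u_j}=T,\qquad|\mathsf u_j|\le\frac{2T}r,\qquad\sum_j|a_j|(1+|k_j|)\le\frac{C^m}T .
\]
Write $\psi_j(x)=a_j\sin(2\pi\ip{k_j}x)$, so that $\psi_j(x-t\mathsf u_j)=a_j\sin(2\pi\ip{k_j}x-\omega t)$. Expand the sine, and use that $J_k$ is odd in $k$ while $\alpha_k$ is even. This gives
\begin{equation}\label{eq:waves}
\sum_j\mathsf u_j\,\psi_j(x-t\mathsf u_j)=\cos(\omega t)J(x),\qquad\sum_j\psi_j(x-t\mathsf u_j)=-\frac{\sin\omega t}\omega\dv J(x).
\end{equation}

\paragraph{Step 3: the coupling.} Split the first $mN$ coordinates of $x\in\bbR^d$ into blocks $x^1,\dots,x^N\in\bbR^m$. Define
\[
\mathbf q(x)=\prod_bq(x^b),\qquad\boldsymbol\Phi(x)=\sum_b\Phi(x^b),\qquad\mathbf w=\nabla\boldsymbol\Phi,\qquad g(x)=\sum_b\frac{\dv J(x^b)}{q(x^b)} .
\]
The field $\mathbf w$ is $\frac14$-Lipschitz. We also have $|\mathbf w|\le\sqrt{Nm}$, $|g|\le NC^m$ and $|\nabla g|\le\sqrt NC^m$. For $C_1$ large enough, the condition $T\ge NC_1^m$ therefore implies
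\begin{equation}\label{eq:small}
6N\sum_j|a_j|\le1,\qquad|g|\le\frac\omega4,\qquad|\mathbf w|\,|\nabla g|\le\frac\omega4 .
\end{equation}

Let $\chi:\bbR^d\to[0,1]$ be smooth, compactly supported and equal to one on the ball of radius $3\sqrt d$. For a large number $S$, put $\chi_S(x)=\chi(x/S)$. Let $X_0$ have density proportional to $\mathbf q\,\phi_S$. Write $\mathsf u_j^b\in\bbR^d$ for the vector that equals $\mathsf u_j$ in block $b$ and vanishes elsewhere. Given $X_0=x$, choose among the following outcomes, indexed by $b$ and $j$:
\[
U=\mathsf u_j^b\ \text{ with probability }\ \chi_S(x)\frac{|a_j|+\psi_j(x^b)}{q(x^b)},\qquad
U=-\mathsf u_j^b\ \text{ with probability }\ \chi_S(x)\frac{|a_j|}{q(x^b)} .
\]
These probabilities are nonnegative, and by \eqref{eq:small} they sum to at most one. Set $U=0$ with the remaining probability, and let $X_1=X_0+U$. The first part of \eqref{eq:lowgoal} holds.

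\paragraph{Step 4: the drift.} We let $S\to\infty$ with everything else fixed, so the constants in $O(1/S)$ may depend on $d$ and $T$. At time $t$, the particles with outcome $\mathsf u_j^b$ have density
\[
\rho_0(x)\cdot\frac{(\chi_S\phi_S)(x-t\mathsf u_j^b)}{\phi_S(x)}\cdot\frac{|a_j|+\psi_j(x^b-t\mathsf u_j)}{q(x^b)} .
\]
The formula for the outcome $-\mathsf u_j^b$ is analogous, without the term $\psi_j$. The middle factor vanishes unless $|x|=O(S)$. It equals $\chi_S(x)+O(1/S)$ and has gradient $O(1/S)$, uniformly in $x$, $t$, $b$ and $j$.

Sum over all outcomes, including $U=0$. The series converge absolutely in $C^1$, and the terms $|a_j|$ cancel to leading order. By \eqref{eq:waves},
\[
\frac{\rho_t}{\rho_0}=1-\chi_S\frac{\sin\omega t}\omega\,g+O(1/S),\qquad\frac{\rho_tv_t}{\rho_0}=\chi_S\cos(\omega t)\,\mathbf w+O(1/S).
\]
The errors are uniform in $t$ and are measured in the $C^1(\bbR^d)$ norm. The quotient rule and \eqref{eq:small} give, for large $S$,
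\[
\sup_{t,x}\norm{\nabla v_t(x)}_{\rm op}\le\frac{1/4}{3/4}+\frac{1/4}{(3/4)^2}+O(1/S)=\frac79+O(1/S)\le1 .
\]

\paragraph{Step 5: the error.} At grid times, $v_{t_i}=\chi_S\mathbf w+O(1/S)$. Also $\rho_1/\rho_0=1+O(1/S)$. Since $\boldsymbol\Phi$ is bounded,
\[
\bbE\boldsymbol\Phi(X_1)=\bbE\boldsymbol\Phi(X_0)+O(1/S).
\]
Up to an error $O(1/S)$, the sampler iterates the map $x\mapsto x+h\chi_S(x)\mathbf w(x)$. Because $\mathbf w$ is $\frac14$-Lipschitz, each iteration raises $\boldsymbol\Phi$ by at least $\frac h2\chi_S(x)|\mathbf w(x)|^2$. It also multiplies $|\mathbf w|$ by at least $1-h/4$, so $|\mathbf w|$ retains at least $\frac34$ of its initial value.

An orbit moves by at most $\sqrt d$ in total. So if it starts in the ball of radius $2S\sqrt d$, it stays where $\chi_S=1$. Taking $\widehat Y_0=X_0$, we get
\[
\boldsymbol\Phi(\widehat Y_1)-\boldsymbol\Phi(X_0)\ge\tfrac14|\mathbf w(X_0)|^2\,\ind\{|X_0|\le2S\sqrt d\}-O(1/S).
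\]
Now rescale by $S$ and average the periodic factors, using the Riemann--Lebesgue lemma. The expectation of the right side tends to
\[
\frac N4\,\bbP\big(|G|\le2\sqrt d\big)\int_{\bbR^m/\cL}q|w|^2\ge cNm,
\]
by \eqref{eq:energy}. Since $\boldsymbol\Phi$ is $\sqrt{Nm}$-Lipschitz, it follows that $W_2(\widehat\rho_1,\rho_1)\ge c\sqrt{Nm}$ for large $S$. This proves \eqref{eq:lowgoal}.

\paragraph{Step 6: choice of parameters.} By \eqref{eq:lowgoal}, $W_2^2\ge cR^2Nm^2/T^2$. Take $T_0=C_1$. If $T<C_1d$, choose $m=1$ and $N=\lfloor T/C_1\rfloor$, so that $Nm^2\ge cT$. Otherwise choose
\[
m=\min\Big\{d,\Big\lfloor\frac{\log(T/d)}{\log C_1}\Big\rfloor\Big\},\qquad N=\lfloor d/m\rfloor .
\]
Then $NC_1^m\le T$ and $Nm^2\ge dm/2\ge c\min\{d^2,d\log(2+T/d)\}$. This proves the first claim.

For the second claim, take $m=1$ and $N=\min\{d,\lfloor T/C_1\rfloor\}$, and replace $q$ by the constant one. Now $w$ is a fixed nonzero function, so $\int q|w|^2\ge c$ still holds, and the remaining steps are unchanged. The source is $N(0,S^2I_d)$. Dividing $X_0$ and $X_1$ by $S$ makes it standard Gaussian. This changes neither the Lipschitz constant of the drift nor the ratio $W_2/R$.\qed

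\end{document}
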